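\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\E{\mathbb E}
\def\Xc{\mathcal X}
\def\Yc{\mathcal Y}
\def\Zc{\mathcal Z}
\def\Vc{\mathcal V}
\def\Nc{\mathcal N}
\def\Cco{C_{\rm co}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Secret Communication Assisted by a Mimicking Interferer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A friendly interferer can hide a transmission by imitating it. This
idea is used to improve the achievable secrecy rate of Tang, Liu,
Spasojevi\'c and Poor for the discrete memoryless wiretap channel with
a helping interferer (WT-HI). Suppose that some change of the
transmitter's input distribution is visible to the receiver, but looks
to the eavesdropper exactly like a change of the interferer's input
distribution. Then an explicit fraction of the secrecy capacity with
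fully cooperating senders is achievable. The fraction depends only on
the input alphabet sizes and on how visible the change is. This leads
to an exact criterion for positive secrecy capacity whenever the
eavesdropper's output is binary. For a weak transmitter, the secrecy
capacity is determined to leading order. Here the assumptions are
positive transition probabilities, a full-rank channel from the
interferer to the eavesdropper, and an interferer that the receiver
hears either strictly better than the eavesdropper does or not at all.
Finally, for every $m$ there are binary channels on which the earlier
rate is zero, even with prefixing, time sharing and $m$-letter inputs,
while the ratio of the secrecy capacity to the capacity without an
eavesdropper is arbitrarily close to one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A terminal that hears two senders at once must work out which of them
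caused what it hears. When one sender emits noise with known
statistics, this task becomes easy over a long observation, because
the noise averages out. When the statistics are themselves random and
change slowly, the ambiguity can persist. A receiver with a poor
channel may then learn, by listening for longer, something that an
eavesdropper with a much better channel cannot.

We study this effect in the \textit{wiretap channel with a helping
interferer} (WT-HI). The model adds to the wiretap channel
\cite{Wyner,CK} a second sender, who does not know the message and
shares no randomness with any other terminal. Tang, Liu, Spasojevi\'c
and Poor \cite{TLSP08,TLSP11} gave an achievable secrecy rate that
unifies cooperative jamming \cite{TY} and noise forwarding \cite{LE}.
To our knowledge, their rate, with prefixing and time sharing, is still
the best published single-letter rate for the general discrete
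memoryless WT-HI. Later progress has mainly concerned Gaussian channels
at high power, where the two signals are aligned at the eavesdropper
\cite{HY,XU,CG}.

In this paper the interferer varies its input \textit{distribution} in
a way that imitates the transmitter. We define a single-letter quantity
$\eta$ that measures how much can be imitated. When $\eta>0$, we
achieve a fraction of order $\eta^2/(d^4\ln d)$ of the secrecy capacity
with full cooperation, where $d$ is the number of input pairs. This
gives exact criteria for positive secrecy capacity in several classes
of channels. Next, for a weak transmitter, and under conditions (H1)
and (H2) below on the interferer's channels, we find the leading term
of the secrecy capacity. The eavesdropper's Fisher information, which
limits the rate of \cite{TLSP08}, is replaced in it by the part that
the interferer cannot imitate. Lastly, we give binary channels in the
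very strong interference regime, where the scheme of \cite{TLSP08}
achieves nothing, for which secrecy costs an arbitrarily small fraction
of the capacity.

Several ingredients come from earlier work. Imitation by a hostile
jammer is classical for arbitrarily varying channels \cite{KW,CN}. A
friendly jammer that holds a random power over a block is used for
covert communication in \cite{Sobers}; this and the alignment schemes
above are the closest precedents for our signaling. The label matching
in Section~\ref{sec:result} is in the spirit of additive randomized
encodings \cite{HIKR,BEGI}, and the use of one parity-check matrix by
both senders is due to K\"orner and Marton \cite{KM}. Our converse
adapts the pinning argument of \cite{Montanari,RT} and the
interpolation and replica devices of statistical physics.

Section~\ref{sec:model} gives the model and the known results that we
use. Section~\ref{sec:result} proves the new rate, and
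Section~\ref{sec:GI} derives the positivity criteria from its geometry.
Section~\ref{sec:weak} treats weak transmitters.
Sections~\ref{sec:numerical} and~\ref{sec:conclusions} contain examples
and conclusions.

\section{System Model}\label{sec:model}

The transmitter and the interferer send $X_1\in\Xc_1$ and
$X_2\in\Xc_2$. The receiver and the eavesdropper observe $Y\in\Yc$ and
$Z\in\Zc$ through a memoryless channel with marginals $W_Y$ and $W_Z$.
Each alphabet is finite and has at least two letters. The transmitter
maps a uniform message $M$ stochastically to $X_1^n$. The interferer
draws $X_2^n$ from any distribution, independently of $(M,X_1^n)$. Both
rules are public. A rate is achievable if the receiver's error
probability and $I(M;Z^n)/n$ can be made to tend to zero. The supremum
of achievable rates is the secrecy capacity $C_s$.

Information is measured in nats, and $h$ is the binary entropy
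function. For real vectors $P$ on $\Xc_1$ and $Q$ on $\Xc_2$, write
$W_Y(P,Q)=\sum P(x_1)Q(x_2)W_Y(\cdot|x_1,x_2)$, and similarly for other
kernels. A letter is identified with its point mass. A
\textit{direction} is a real vector whose entries sum to zero.

Two upper bounds on $C_s$ are
\begin{equation}\label{eq:upper}
C_0=\max_{p(x_1)p(x_2)}I(X_1;Y|X_2),\qquad
\Cco=\max_{p(v,x_1,x_2)}\,[I(V;Y)-I(V;Z)].
\end{equation}
The first is the capacity without an eavesdropper. The second is the
secrecy capacity when one encoder controls both inputs \cite{CK}, and
it is attained with $|\Vc|=|\Xc_1||\Xc_2|$ \cite[Thm.~22.1]{EK}.

The rate of \cite[Thm.~1]{TLSP08}, with prefixing
\cite[Cor.~1]{TLSP11}, can be written as follows. For independent pairs
$(V_1,X_1)$ and $(V_2,X_2)$, let
\[
f_Y(r)=\min\bigl\{I(V_1;Y|V_2),\ \max\{I(V_1,V_2;Y)-r,\ I(V_1;Y)\}\bigr\},
\]
and define $f_Z$ likewise. Then $f_Y(r)-f_Z(r)$ is achievable for every
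interferer rate $r\ge0$. Let $R_{\rm T}$ be the best such rate, with
time sharing allowed. Apply the result to blocks of $m$ letters with
$r=I(V_2;Z^m|V_1)$. For independent $(V_1,X_1^m)$ and $(V_2,X_2^m)$,
this gives
\begin{equation}\label{eq:two}
mC_s\ge\min\bigl\{I(V_1;Y^m|V_2)-I(V_1;Z^m),\
I(V_1,V_2;Y^m)-I(V_1,V_2;Z^m)\bigr\}.
\end{equation}
With constant $V_2$, it reduces to the bound of \cite{CK},
\begin{equation}\label{eq:one}
mC_s\ge I(V_1;Y^m)-I(V_1;Z^m).
\end{equation}
On the other hand, $f_Y\le I(V_1;Y|X_2)$ and $f_Z\ge I(V_1;Z)$. Hence
the $m$-letter version of $R_{\rm T}$ is at most
\begin{equation}\label{eq:bar}
\bar R_m=\frac1m\sup_{p(v,x_1^m)p(x_2^m)}[I(V;Y^m|X_2^m)-I(V;Z^m)].
\end{equation}
Our schemes use \eqref{eq:two} or \eqref{eq:one} as an outer code over
long, specially designed blocks.

We also use two standard facts on linear hashing \cite{Csiszar82,BBCM}.
Let $(U_j,T_j)$ be i.i.d.\ finite-valued pairs with
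$U_j\in\mathbb F_3^N$. Let $\Phi$ be an independent uniform matrix over
$\mathbb F_3$ with $\lfloor n\rho/\ln3\rfloor$ rows and $nN$ columns.
Then
\begin{align}
H(U^n|T^n,\Phi,\Phi U^n)&=o(n)&&\text{if }\rho>H(U|T),\label{eq:sw}\\
H(\Phi U^n|T^n,\Phi)&=n\rho-o(n)&&\text{if }\rho<H(U|T).\label{eq:pa}
\end{align}

\section{Achievable Secrecy Rate}\label{sec:result}

Define the \textit{mimicking distance} of the channel by
\begin{equation}\label{eq:eta}
\eta=\max\Bigl\{\tfrac12\|W_Y(P_1,Q_0)-W_Y(P_0,Q_0)\|_1\ :\
W_Z(P_1,Q_0)=W_Z(P_0,Q_1)\Bigr\},
\end{equation}
where $P_0,P_1$ are distributions on $\Xc_1$ and $Q_0,Q_1$ are
distributions on $\Xc_2$.

\begin{theorem}\label{thm:main}
Suppose that $\eta>0$. Let $d=|\Xc_1||\Xc_2|$, $N=2d^2$ and
$k=\lceil4608\,\eta^{-2}\ln(2N^4)\rceil$. Then
\begin{equation}\label{eq:main}
\max\Bigl\{R_{\rm T},\ \frac{\Cco}{N(Nk+1)}\Bigr\}\le C_s\le\Cco .
\end{equation}
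\end{theorem}

\begin{IEEEproof}
Only the second lower bound needs proof. Take maximizers in
\eqref{eq:eta}, and set $P_s=(1-s)P_0+sP_1$ and $Q_t=(1-t)Q_0+tQ_1$.
There is a set $\mathcal E\subset\Yc$ whose probability under
$W_Y(P_s,Q_t)$ has the form
\[
\phi_0+\eta s+\beta t+\zeta st .
\]

\textit{Slots.} Fix $\sigma\in(0,1]$. A \textit{slot} with bits $(i,j)$
consists of $k$ channel uses, in which the transmitter sends i.i.d.\
letters from $P_{i\sigma}$ and the interferer sends i.i.d.\ letters
from $Q_{j\sigma}$. By linearity,
$W_Z(P_\sigma,Q_0)=W_Z(P_0,Q_\sigma)$. Thus the law of the
eavesdropper's observation depends only on the integer $i+j$. At the
receiver, the empirical frequency of $\mathcal E$ has mean
$\phi_0+\sigma\mu_{ij}$, where
\[
\mu_{00}=0,\qquad\mu_{10}=\eta,\qquad\mu_{01}=\beta,\qquad
\mu_{11}=\eta+\beta+\zeta\sigma .
\]
By Hoeffding's inequality, the frequency deviates from its mean by
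$\eta/96$ or more with probability at most
$2e^{-k\eta^2/4608}\le N^{-4}$. Note that $N\ge32$.

\textit{Case 1: $|\beta-\eta|\ge\eta/2$.} Take $\sigma=1$, and let $i$
and $j$ be independent, each equal to $1$ with probability $1/8$. The
receiver guesses $i=1$ when the frequency is within $\eta/4$ of
$\phi_0+\eta$. An error requires $(i,j)=(1,1)$ or a deviation as above,
so it has probability at most $1/64+N^{-4}<0.02$. Hence
\[
H(i|Y^k)\le h(0.02)<0.1,\qquad
H(i|Z^k)\ge H(i\,|\,i+j)=\tfrac7{32}\ln2>0.15 .
\]
By \eqref{eq:one}, $C_s\ge1/(20k)$. This suffices, because
$\Cco\le\ln d\le N^2/20$.

\textit{Case 2: $\eta/2<\beta<3\eta/2$.} If $|\zeta|\ge3\eta$, take
$\sigma=1$, so that $\mu_{11}\ge9\eta/2$ or $\mu_{11}\le-\eta/2$.
Otherwise take $\sigma=1/12$, so that
$\mu_{11}\ge\max\{\eta,\beta\}+\eta/4$. In both situations, mean
frequencies belonging to different values of $i+j$ are at least
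$\eta/48$ apart. The receiver therefore recovers $i+j$ with error
probability at most $N^{-4}$. We use these sums to coordinate the two
senders.

Let $p^*$ attain $\Cco$ with $|\Vc|=d$. A \textit{label} is one of the
$N$ elements of $\Vc\times\Xc_1\times\Xc_2\times\{0,1\}$. The
transmitter draws a label $a$ whose first three components have law
$p^*$ and whose last component is an independent fair bit. Let $V$ be
the first component of $a$. The interferer draws a uniform label $b$.

A \textit{frame} consists of $N$ slots, indexed by labels, and one more
channel use. Slot $l$ carries the bits $i=1\{a=l\}$ and
$j=1\{b\ne l\}$. In the last use, the transmitter sends the $\Xc_1$
component of $a$ and the interferer sends the $\Xc_2$ component of $b$.
Let $Y$ and $Z$ be the outputs of that use.

The values $i+j-1$ in the $N$ slots form the vector $\Gamma=e_a-e_b$,
where $e_l$ is a unit vector. We regard it as an element of
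$\mathbb F_3^N$. If $\Gamma\ne0$, then $\Gamma$ determines $a$, and
hence $V$. The event $\Gamma=0$ has probability $1/N$ and is
independent of $a$. Given this event, $V$ and the last two inputs have
law $p^*$, and the fair bit is independent of $(V,Z)$. Consequently
\begin{equation}\label{eq:frame}
H(V|Z,\Gamma)-H(V|Y,\Gamma)=\frac{\Cco}N,\qquad
H(e_a|V,Z,\Gamma)\ge\frac{\ln2}N .
\end{equation}
The receiver has an estimate $\hat\Gamma$ with error probability at
most $N^{-3}$, and $\Gamma$ takes at most $N^2$ values. By Fano's
inequality we can choose $\rho$ with
\[
H(\Gamma|\hat\Gamma)\le\frac{1+5\ln N}{N^3}<\rho<\frac{\ln2}N .
\]

Since $\Cco$ may be arbitrarily small, the errors in $\hat\Gamma$ must
be removed at no cost. Take $n$ independent frames, with complete
outputs $\mathbf Y$ and $\mathbf Z$. Let $S_1$ and $S_2$ be the images
under $\Phi$ of $(e_{a_1},\dots,e_{a_n})$ and
$(e_{b_1},\dots,e_{b_n})$, and put $U=(\Phi,S_1,S_2)$. Given $U$, the
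variables of the two senders are still independent. Thus each value of
$U$ defines an admissible input law in \eqref{eq:one}, and averaging
gives
\begin{equation}\label{eq:avg}
n(Nk+1)C_s\ge H(V^n|\mathbf Z,U)-H(V^n|\mathbf Y,U).
\end{equation}
Because $S_1-S_2=\Phi\Gamma^n$, fact \eqref{eq:sw} yields
\[
H(V^n|\mathbf Y,U)\le H(\Gamma^n|\hat\Gamma^n,U)+H(V^n|Y^n,\Gamma^n)
=nH(V|Y,\Gamma)+o(n).
\]
Given $\Gamma^n$, the eavesdropper's slot outputs are independent of
$(V^n,Z^n,U)$, and $S_2$ is a function of $(\Phi,S_1)$. Hence
\begin{align*}
H(V^n|\mathbf Z,U)&\ge H(V^n|Z^n,\Gamma^n,\Phi,S_1)\\
&\ge nH(V|Z,\Gamma)-n\rho+H(S_1|V^n,Z^n,\Gamma^n,\Phi)
=nH(V|Z,\Gamma)-o(n),
\end{align*}
where the last step uses \eqref{eq:pa} and \eqref{eq:frame}. Insert
both bounds in \eqref{eq:avg}, use \eqref{eq:frame}, and let
$n\to\infty$.
\end{IEEEproof}

\begin{remark}
The constants have not been optimized, and $R_{\rm T}$ will often be the
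larger term in \eqref{eq:main}. The new term, however, is within a
factor $O(\eta^{-2}d^4\ln d)$ of capacity on every channel with
$\eta>0$. No finite factor holds for $R_{\rm T}$:
Section~\ref{sec:binary} gives channels with $\eta>0$ and
$R_{\rm T}=0<C_s$.
\end{remark}

\section{Geometric Interpretations}\label{sec:GI}

Fix $P_0$ and $Q_0$ of full support. The transmitter can move the
eavesdropper's output law along the vectors $W_Z(p,Q_0)$, and the
interferer can move it along the vectors $W_Z(P_0,q)$, where $p$ and
$q$ are directions. Suppose that these two subspaces meet in a way that
matters to the receiver:
\begin{equation}\label{eq:meet}
W_Z(p,Q_0)=W_Z(P_0,q),\qquad W_Y(p,Q_0)\ne0 .
\end{equation}
Then $\eta>0$, as one sees by taking $P_1=P_0+\epsilon p$ and
$Q_1=Q_0+\epsilon q$ for small $\epsilon$. Condition \eqref{eq:meet}
involves no comparison between the noise levels of the two channels.

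\begin{theorem}\label{thm:pos}
i) If $\eta>0$, then $C_s>0$ if and only if $\Cco>0$.

ii) Suppose that, for some distribution $P_0$, the vectors
$W_Z(P_0,x_2)$, $x_2\in\Xc_2$, span the same space as all the vectors
$W_Z(x_1,x_2)$. Then $C_s>0$ if and only if $\Cco>0$ and $W_Y$ depends
on $x_1$.

iii) Let $|\Zc|=2$. If $W_Z$ depends on $x_2$, the criterion in ii)
holds. Otherwise, $C_s>0$ if and only if some constant $x_2$ gives a
wiretap channel with positive secrecy capacity.

iv) If $|\Zc|\le|\Xc_1|+|\Xc_2|-2$, then $C_s>0$ for Lebesgue-almost
every pair $(W_Y,W_Z)$.
\end{theorem}

\begin{IEEEproof}
Part i) follows from Theorem~\ref{thm:main}.

In ii), necessity follows from \eqref{eq:upper}. For sufficiency, we may
give $P_0$ full support, since a small perturbation does not lower
rank. Because $W_Y$ depends on $x_1$, there are a direction $p$ and a
full-support $Q_0$ with $W_Y(p,Q_0)\ne0$. By hypothesis,
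$W_Z(p,Q_0)=W_Z(P_0,q)$ for some $q$. Summing over $z$ shows that $q$ is
a direction. Thus \eqref{eq:meet} holds and i) applies.

In iii), if $W_Z$ depends on $x_2$, then for some $x_1$ the vectors
$W_Z(x_1,x_2)$ span $\mathbb R^2$, and ii) applies. Otherwise, let
$C(x_2)$ be the secrecy capacity with constant $x_2$, so that
$C_s\ge C(x_2)$. Now $(M,Z^n)$ is independent of $X_2^n$. The
single-letterization of \cite{CK}, applied for each $x_2^n$, gives
$I(M;Y^n|X_2^n)-I(M;Z^n)\le n\max C(x_2)$. Hence $C_s=\max C(x_2)$.

In iv), take $P_0$ and $Q_0$ uniform. For almost every $W_Z$, the
matrix $W_Z(P_0,\cdot)$ has full rank. We claim that
$W_Z(p,Q_0)=W_Z(P_0,q)$ then has a solution in directions with $p\ne0$.
If $|\Zc|\le|\Xc_2|$, every $p$ works. Otherwise, there are at most
$|\Zc|-1$ independent equations in $|\Xc_1|+|\Xc_2|-2$ unknowns, so a
nonzero solution exists. It has $p\ne0$, because
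$q\mapsto W_Z(P_0,q)$ is injective.

The signed measures $p\otimes Q_0$ and $p\otimes Q_0-P_0\otimes q$ are
nonzero, since both have first marginal $p$. Almost every $W_Y$
annihilates neither. For such $W_Y$, \eqref{eq:meet} holds. Moreover, a
fair bit that selects between $(P_0+\epsilon p)\otimes Q_0$ and
$P_0\otimes(Q_0+\epsilon q)$ is independent of $Z$ but not of $Y$. So
$\Cco>0$, and i) applies.
\end{IEEEproof}

\section{Channels with a Weak Transmitter}\label{sec:weak}

When the transmitter has only a small effect on each output, the
geometry above determines the leading term of the capacity. Consider
\begin{equation}\label{eq:weak}
W_Y(y|x_1,x_2)=A(y|x_2)+\theta F(y|x_1,x_2),\qquad
W_Z(z|x_1,x_2)=B(z|x_2)+\theta G(z|x_1,x_2),
\end{equation}
as $\theta\downarrow0$. Here $A$ and $B$ are fixed channels with
positive entries, and $F$ and $G$ are arbitrary fixed kernels that sum
to zero over the output. We use two conditions.

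(H1) The matrix $B$ has rank $\min\{|\Xc_2|,|\Zc|\}$.

(H2) Either $I(X_2;Y)>I(X_2;Z)$ at $\theta=0$ for every full-support
law of $X_2$, or $W_Y$ does not depend on $x_2$.

The first alternative in (H2) is a strict form of the condition on the
interferer in the strong interference case of \cite{TLSP08}.

\subsection{Secrecy Capacity to Leading Order}

For directions $p,q$ and a distribution $Q$ on $\Xc_2$, let
\begin{align*}
J_Y(p,Q)&=\sum_{x_2,y}Q(x_2)\frac{F(y|p,x_2)^2}{A(y|x_2)},&
J_Z(p,Q;q)&=\sum_z\frac{[G(z|p,Q)-B(z|q)]^2}{B(z|Q)},
\end{align*}
and let $J_Z^\perp(p,Q)=\min_qJ_Z(p,Q;q)$. In statistical terms,
$J_Z^\perp$ is the efficient Fisher information when $Q$ is a nuisance
parameter \cite[Ch.~25]{vdV}. With $p_v=P_{X_1|V=v}-P_{X_1}$, define
\begin{align}
c^*&=\tfrac12\sup\E\bigl[J_Y(p_V,Q)-J_Z^\perp(p_V,Q)\bigr],\label{eq:cstar}\\
c_{\rm T}&=\tfrac12\sup\E\bigl[J_Y(p_V,Q)-J_Z(p_V,Q;0)\bigr],\qquad
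c_0=\tfrac12\sup\E J_Y(p_V,Q).\notag
\end{align}
The suprema are over $Q$ and over $p(v,x_1)$ with finite $\Vc$. Clearly
$0\le c_{\rm T}\le c^*\le c_0$.

\begin{theorem}\label{thm:weak}
For the channels \eqref{eq:weak} under (H1) and (H2),
\[
C_s=c^*\theta^2+o(\theta^2),
\]
whereas $R_{\rm T}\le\bar R_1=c_{\rm T}\theta^2+O(\theta^3)$ and
$C_0=c_0\theta^2+O(\theta^3)$. If also $|\Zc|\le|\Xc_2|$, then $c^*=c_0$
for every $G$.
\end{theorem}

The proof occupies the rest of this subsection and the next two. If
distributions $u,u'$ are within $O(\theta)$ of a distribution $w$ that
is bounded away from zero, then
\begin{equation}\label{eq:taylor}
D(u\|u')=\tfrac12\sum\frac{(u-u')^2}{w}+O(\theta^3).
\end{equation}
This gives the expansions of $\bar R_1$ and $C_0$. If
$|\Zc|\le|\Xc_2|$, then by (H1) every direction on $\Zc$ equals $B(q)$
for some direction $q$. In that case $J_Z^\perp=0$ and $c^*=c_0$.

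\subsection{Achievability}\label{sec:ach}

Fix $p(v,x_1)$, with marginal $P$, and fix $Q$. By continuity we may
assume that $Q$ has full support. Let $q_v$ minimize $J_Z(p_v,Q;q)$.
Fix $\tau>0$ and a positive integer $L$, and use blocks of length
$k=\lfloor\tau/\theta^2\rfloor$. Terms $o(1)$ refer to $\theta\to0$ with
these choices fixed.

In each block, the transmitter draws one $V$ and sends i.i.d.\ letters
from $P+p_V$. The interferer draws one $S$ uniformly from
$\{0,\dots,L-1\}^{\Vc}$ and sends i.i.d.\ letters from $Q+\theta q(S)$,
where $q(s)=\sum_vs_vq_v$. This is a distribution for small $\theta$.

\textit{The eavesdropper.} Let $S'=S+e_V$. Given $(V,S)$, the letters
of $Z^k$ are i.i.d.\ with law
\[
\bigl[B(Q)+\theta G(P,Q)+\theta B(q(S'))\bigr]
+\theta\bigl[G(p_V,Q)-B(q_V)\bigr]+O(\theta^2).
\]
The first bracket is a distribution that depends only on $S'$. Use it
as the reference law in \eqref{eq:taylor}. Since
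$I(V;S')=H(S')-H(S)\le|\Vc|\ln(1+1/L)$, we obtain
\begin{equation}\label{eq:eve}
I(V;Z^k)\le I(V;S')+I(V;Z^k|S')
\le\frac{|\Vc|}L+\frac\tau2\E J_Z^\perp(p_V,Q)+o(1).
\end{equation}

\textit{The receiver.} Condition on $X_2^k=x^k$, and put
$w_i=W_Y(P,x_i)$. Then
\begin{equation}\label{eq:golden}
I(V;Y^k|X_2^k=x^k)=\sum_i\E D\bigl(w_i+\theta F(p_V,x_i)\,\|\,w_i\bigr)
-D\Bigl(P_{Y^k|x^k}\,\Big\|\,\prod_iw_i\Bigr).
\end{equation}
Let $V'$ be an independent copy of $V$, and let
$\kappa_i=\sum_yF(y|p_V,x_i)F(y|p_{V'},x_i)/w_i(y)$. By the inequality
$D(u\|w)\le\ln\sum u^2/w$, the last divergence is at most
\begin{equation}\label{eq:chi}
\ln\E\prod_i(1+\theta^2\kappa_i)\le\ln\E\exp\Bigl(\theta^2\sum_i\kappa_i\Bigr).
\end{equation}
The exponent has mean zero and magnitude $O(\tau)$. By Hoeffding's
lemma, \eqref{eq:chi} is $O(\tau^2)$, with a constant that depends only
on $A$ and $F$. Averaging over $x^k$ gives
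\begin{equation}\label{eq:bob}
I(V;Y^k|X_2^k)\ge\frac\tau2\E J_Y(p_V,Q)-O(\tau^2)-o(1).
\end{equation}

\textit{The outer code.} We claim that
$kC_s\ge I(V;Y^k|X_2^k)-I(V;Z^k)$ for small $\theta$. If $W_Y$ does not
depend on $x_2$, this is \eqref{eq:one}. Otherwise, apply
\eqref{eq:two} with $V_1=V$ and $V_2=X_2^k$. Its second term is at
least
\[
I(X_2^k;Y^k|V,S)-I(X_2^k;Z^k|V,S)-H(V,S),
\]
which grows linearly in $k$ by (H2). Its first term is at most
$\ln|\Vc|$ and is therefore the minimum. This proves the claim. With
\eqref{eq:eve} and \eqref{eq:bob},
\[
\liminf_{\theta\to0}\frac{C_s}{\theta^2}\ge
\tfrac12\E[J_Y(p_V,Q)-J_Z^\perp(p_V,Q)]-O(\tau)-\frac{|\Vc|}{L\tau}.
\]
Let $L\to\infty$, then let $\tau\to0$, and take the supremum.
\hfill$\blacksquare$

\subsection{Converse}

The converse does not use (H2). If $|\Zc|\le|\Xc_2|$, it follows from
$C_s\le C_0$. So assume that $B$ has rank $|\Xc_2|$. By Fano's
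inequality and the secrecy constraint, it suffices to show that every
code of length $n\ge\theta^{-2}$ satisfies
\begin{equation}\label{eq:goal}
I(M;Y^n|X_2^n)-I(M;Z^n)\le n\bigl(c^*\theta^2+O(\theta^{17/8})\bigr).
\end{equation}
All implied constants below depend only on $A,B,F,G$. Write
$\Omega=(M,X_1^n)$.

We use the following observation twice. Let $X$ take values in $\Xc_2$.
Suppose that the law of $\tilde Z$ given $(X,U,\Xi)$ is within
$O(\epsilon)$ of $B(\cdot|X)$, and that
$I(\Xi;\tilde Z|U)=O(\epsilon^2)$. Then Pinsker's inequality and the
injectivity of $q\mapsto B(q)$ give
\begin{equation}\label{eq:inv}
\E\|P_{X|U,\Xi}-P_{X|U}\|_1=O(\epsilon).
\end{equation}

\textit{Step 1: Sampling the interferer.} A \textit{sample} is a pair
$(\nu,\tilde Z)$, where $\nu$ is a uniform position in $\{1,\dots,n\}$
and $\tilde Z\sim B(\cdot|X_{2,\nu})$. Samples are independent given
$X_2^n$. Let $h_j$ be the conditional entropy of $\tilde Z$ given $\nu$
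and $j$ earlier samples. It is nonincreasing in $j$ and lies in
$[0,\ln|\Zc|]$. Put $\ell=\lceil n\theta^{7/4}\rceil$ and
$K=\lceil\theta^{-1/4}\rceil$. Some $t\in\{0,\ell,\dots,(K-1)\ell\}$
satisfies $h_t-h_{t+\ell}\le(\ln|\Zc|)/K$. Note that
$t=O(n\theta^{3/2})$.

Let $T$ be the first $t$ samples. From now on, $\nu$ is a fresh
independent position, and $\bar Q=P_{X_{2,\nu}|T,\nu}$. Let $\Xi$ be any
variable jointly distributed with $(T,X_2^n)$. Draw $\ell$ more samples,
independently of $(T,\Xi)$ given $X_2^n$. Data processing, the chain
rule and subadditivity of entropy give
\[
I(\Xi;X_2^n|T)\ge\ell\bigl[h_{t+\ell}-H(\tilde Z|\nu,T,\Xi)\bigr]
\ge\ell\Bigl[I(\Xi;\tilde Z|\nu,T)-\frac{\ln|\Zc|}K\Bigr].
\]
Together with \eqref{eq:inv}, this shows that
\begin{equation}\label{eq:pin}
I(\Xi;X_2^n|T)=O(n\theta^2)\quad\Longrightarrow\quad
\E\|P_{X_{2,\nu}|\Xi,T,\nu}-\bar Q\|_1=O(\theta^{1/8}).
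\end{equation}

\textit{Step 2: Revealing the samples.} At the first visit to a
position $i$, couple the sample value maximally with $Z_i$, given the
inputs. At later visits, draw it afresh. Then $(T,X_2^n)$ has the law
used in Step~1 and is independent of $\Omega$. Each sample value
differs from the corresponding $Z_i$ with probability at most
$O(\theta)+t/n=O(\theta)$. The positions are independent of $(M,Z^n)$,
so Fano's inequality gives $I(M;T|Z^n)=O(t\theta\ln(1/\theta))$.

Let $\Nc$ be the set of positions not sampled. By \eqref{eq:taylor},
the receiver's outputs outside $\Nc$ contribute $O(t\theta^2)$ to
$I(M;Y^n|X_2^n)$. Hence the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:reduced}
I(M;Y_{\Nc}|X_2^n,T)-I(M;Z_{\Nc}|T)+O\bigl(n\theta^{5/2}\ln(1/\theta)\bigr).
\end{equation}

\textit{Step 3: Interpolation.} Draw $X_2'^{\,n}$ from $P_{X_2^n|T}$,
independently of everything else given $T$. Let $Y'^n$ be a fresh
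output of $W_Y$ with inputs $(X_1^n,X_2'^{\,n})$. Replace $Y_i'$ and
$Z_i$ by blanks for $i\notin\Nc$.

For $\lambda\in[0,1]$, mark each position independently with
probability $\lambda$. Let $\Delta_\lambda$ consist of $T$,
$X_2'^{\,n}$, the marks, the outputs $Y_i'$ at marked positions, and
the outputs $Z_i$ at unmarked positions. The difference of mutual
informations in \eqref{eq:reduced} equals
$I(M;\Delta_1)-I(M;\Delta_0)$. Let $U$ consist of $\nu$ and of
$\Delta_\lambda$ with the mark and output at $\nu$ deleted. The
information $I(M;\Delta_\lambda)$ is affine in the marking probability
of each position, so
\begin{equation}\label{eq:deriv}
\frac1n\frac{d}{d\lambda}I(M;\Delta_\lambda)=I(M;Y'_\nu|U)-I(M;Z_\nu|U).
\end{equation}
The same identity holds with $\Omega$ in place of $M$.

By \eqref{eq:taylor}, $I(\Omega;Y_\nu'|U)=O(\theta^2)$. Since $\Omega$
is independent of $(T,X_2^n,X_2'^{\,n})$, we also have
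\begin{equation}\label{eq:total}
I(\Omega;\Delta_\lambda)\le
I(\Omega;\Delta_\lambda|T,X_2^n,X_2'^{\,n})=O(n\theta^2).
\end{equation}
The identity for $\Omega$ now gives
$\int_0^1I(\Omega;Z_\nu|U)\,d\lambda=O(\theta^2)$. Therefore
\begin{equation}\label{eq:eps}
\epsilon_\lambda=\theta+\sqrt{I(\Omega;Z_\nu|U)}
\qquad\text{satisfies}\qquad\int_0^1\epsilon_\lambda\,d\lambda=O(\theta).
\end{equation}

\textit{Step 4: Expanding one letter.} Fix $\lambda$ and drop it from
the notation. Let $\chi=1\{\nu\in\Nc\}$, and put
\[
p=P_{X_{1,\nu}|M,U}-P_{X_{1,\nu}|U},\qquad Q_U=P_{X_{2,\nu}|U}.
\]
Since $U$ contains $X'_{2,\nu}$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:locY}
I(M;Y'_\nu|U)=\tfrac12\theta^2\,\E[\chi J_Y(p,X'_{2,\nu})]+O(\theta^3).
\end{equation}

For the eavesdropper, let $q$ minimize $J_Z(p,\bar Q;q)$, and define
\[
\psi(z)=\frac{G(z|p,\bar Q)-B(z|q)}{B(z|\bar Q)},\qquad
\Lambda(p,x_2)=2\langle\psi,G(p,x_2)\rangle-\langle\psi^2,B(x_2)\rangle .
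\]
The function $\psi$ is a normalized least-squares residual, so it is
linear in $p$ and uniformly bounded. It is orthogonal to $B(q')$ for
every direction $q'$, and also to $B(\bar Q)$. Hence
\begin{equation}\label{eq:orth}
\langle\psi,B(x_2)\rangle=0\ \text{ for all }x_2,\qquad
\sum_{x_2}\bar Q(x_2)\Lambda(p,x_2)=J_Z^\perp(p,\bar Q).
\end{equation}

On the event $\chi=1$, let $\mu_M$ and $\mu$ be the laws of $Z_\nu$
given $(M,U)$ and given $U$. Let $\pi_M$ and $\pi$ be the corresponding
laws of $(X_{1,\nu},X_{2,\nu})$. The variational formula for divergence
gives
\[
D(\mu_M\|\mu)\ge\theta\langle\psi,\mu_M\rangle-\ln\langle e^{\theta\psi},\mu\rangle
\ge\theta\langle\psi,\mu_M-\mu\rangle
-\tfrac12\theta^2\langle\psi^2,\mu\rangle-O(\theta^3).
\]
Here $\mu=B(Q_U)+O(\theta)$, and \eqref{eq:orth} gives
$\langle\psi,\mu_M-\mu\rangle=\theta\langle\psi,G(\pi_M-\pi)\rangle$.
Applying \eqref{eq:inv} on the event $\chi=1$ yields
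\begin{equation}\label{eq:indep}
\E\bigl[\chi\|P_{X_{2,\nu}|\Omega,U}-Q_U\|_1\bigr]=O(\epsilon).
\end{equation}
Since $X_{1,\nu}$ is a function of $(\Omega,U)$, it follows that
$\E[\chi\|\pi_M-\pi-p\otimes Q_U\|_1]=O(\epsilon)$. Therefore
\begin{align}
I(M;Z_\nu|U)&\ge\tfrac12\theta^2\,
\E\Bigl[\chi\sum_{x_2}Q_U(x_2)\Lambda(p,x_2)\Bigr]-O(\theta^2\epsilon)\notag\\
&=\tfrac12\theta^2\,\E[\chi\Lambda(p,X_{2,\nu})]-O(\theta^2\epsilon),\label{eq:locZ}
\end{align}
where the last step uses \eqref{eq:indep} again.

\textit{Step 5: Averaging out the interferer.} We show that
$X'_{2,\nu}$ in \eqref{eq:locY} and $X_{2,\nu}$ in \eqref{eq:locZ} can
both be replaced by an average under $\bar Q$. Let
\[
\tilde p=P_{X_{1,\nu}|M,\Delta,\nu}-P_{X_{1,\nu}|\Delta,\nu}.
\]
Since $I(\Omega;\Delta|U)=O(\epsilon^2)$, Pinsker's inequality gives
$\E\|\tilde p-p\|_1=O(\epsilon)$.

Given $(M,\Delta)$, independently draw $\xi_1,\xi_2$ from
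$P_{X_1^n|M,\Delta}$ and $\xi_3,\xi_4$ from $P_{X_1^n|\Delta}$. Let
$\Xi=(\xi_1,\dots,\xi_4)$; its construction does not involve $\nu$.
Because $M$ is independent of $(T,X_2^n,X_2'^{\,n})$,
\[
I(\Xi;X_2^n,X_2'^{\,n}|T)\le I(\Xi;\Delta|M,T)
\le\sum_{r=1}^4I(\xi_r;\Delta|M,T).
\]
The first two summands are at most $I(X_1^n;\Delta|M)$, and the last
two are at most $I(X_1^n;\Delta)$. By \eqref{eq:total}, the sum is
$O(n\theta^2)$. Thus \eqref{eq:pin} applies to $X_2^n$. It also applies
to $X_2'^{\,n}$, with the same $\bar Q$, because the two sequences have
the same joint law with $T$.

Both $\chi J_Y(\cdot,x_2)$ and $\chi\Lambda(\cdot,x_2)$ are quadratic
forms whose coefficients are bounded functions of $(T,\nu,x_2)$.
Evaluate the associated bilinear form at the pair
\[
\bigl(e_{\xi_{1,\nu}}-e_{\xi_{3,\nu}},\ e_{\xi_{2,\nu}}-e_{\xi_{4,\nu}}\bigr).
\]
The result is a bounded function of $(\Xi,T,\nu,x_2)$. Its average over
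$\Xi$, given all other variables, is the quadratic form at $\tilde p$.
By \eqref{eq:pin}, each replacement therefore changes the expectation
by $O(\epsilon+\theta^{1/8})$. With \eqref{eq:orth}, the right side of
\eqref{eq:deriv} is at most
\[
\tfrac12\theta^2\,\E\bigl[\chi\bigl(J_Y(p,\bar Q)-J_Z^\perp(p,\bar Q)\bigr)\bigr]
+O\bigl(\theta^2(\epsilon+\theta^{1/8})\bigr).
\]
Given $U$, both $\chi$ and $\bar Q$ are fixed, and $M$ is an admissible
choice of $V$ in \eqref{eq:cstar}. So the first term is at most
$c^*\theta^2$. Integrating over $\lambda$ and using \eqref{eq:eps} and
\eqref{eq:reduced} proves \eqref{eq:goal}.\hfill$\blacksquare$

\subsection{Binary Channels with Very Strong Interference}\label{sec:binary}

Let all four alphabets be $\{-1,1\}$, and define the channel by
\begin{equation}\label{eq:binary}
\E[Y|x_1,x_2]=\theta x_1,\qquad \E[Z|x_1,x_2]=g\theta x_1+\tfrac12x_2,
\qquad g\ge1,\quad0<g\theta\le\tfrac12 .
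\end{equation}
The transmitter's signal is $g$ times as strong at the eavesdropper as
at the receiver. Here $C_0=\ln2-h(\frac{1-\theta}2)\ge\theta^2/2$, and
$\eta>0$ by \eqref{eq:meet}.

\begin{theorem}\label{thm:binary}
For the channel \eqref{eq:binary}:

i) $C_s\ge(1-4\pi g\theta-\theta^2)\,C_0$.

ii) $\bar R_1=0$ if $g^2(1-\theta^2)\ge1$.

iii) For every $m$ there is a $g_m$, independent of $\theta$, such that
$\bar R_m=0$ whenever $g\ge g_m$.

In particular, with $g=g_m$ and $\theta\to0$, the $m$-letter version of
$R_{\rm T}$ is zero while $C_s/C_0\to1$.
\end{theorem}

\begin{IEEEproof}
i) The transmitter repeats a uniform $V\in\{-1,1\}$ for $k$ uses. By
\eqref{eq:golden} and \eqref{eq:chi},
\[
I(V;Y^k)\ge kC_0-\ln\cosh(k\theta^2)\ge kC_0-k^2\theta^4/2 .
\]
The interferer draws $S$ with density $f(s)=2\cos^2(\pi s)$ on
$[-\frac12,\frac12]$, and sends i.i.d.\ letters of mean $2S$. The
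letters of $Z^k$ are then i.i.d.\ with mean $g\theta V+S$. Thus
\[
I(V;Z^k)\le I(V;g\theta V+S)
\le\frac12\int\Bigl(\sqrt{f(s-g\theta)}-\sqrt{f(s+g\theta)}\Bigr)^2ds
\le2g^2\theta^2\int\bigl((\sqrt f)'\bigr)^2=2\pi^2g^2\theta^2 .
\]
The second inequality follows by integrating
$\ln2-h(\frac{1-u}2)\le1-\sqrt{1-u^2}$, where $u$ is the posterior mean
of $V$. That bound holds term by term in the power series, because
$\binom{2j}j\ge4^j/(2j)$. Now \eqref{eq:one} gives
$C_s/C_0\ge1-k\theta^2-4\pi^2g^2/k$. Take $k=\lceil2\pi g/\theta\rceil$.

For ii) and iii), fix the law $Q$ of $X_2^m$. As in \cite{vanDijk}, it
suffices to show that $H(Y^m)-H(Z^m)$ is convex in the law $P$ of
$X_1^m$. Taking second derivatives, we need
\begin{equation}\label{eq:hess}
\sum_{y^m}\frac{W_Y^m(y^m|p,Q)^2}{W_Y^m(y^m|P,Q)}\le
\sum_{z^m}\frac{W_Z^m(z^m|p,Q)^2}{W_Z^m(z^m|P,Q)}
\end{equation}
for all full-support $P$ and all directions $p$.

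ii) For $m=1$, normalize $p$ so that $\sum_{x_1}x_1p(x_1)=1$. The left
side of \eqref{eq:hess} is at most $\theta^2/(1-\theta^2)$, and the
right side is at least $g^2\theta^2$.

iii) For $\alpha\subseteq\{1,\dots,m\}$, let
$\hat p(\alpha)=\sum_xp(x)\prod_{i\in\alpha}x_i$, and define $\hat Q$
likewise. The denominators in \eqref{eq:hess} are at least $4^{-m}$ on
the left and at most $1$ on the right. By Parseval's identity, the left
side is at most $2^m\sum_\alpha\theta^{2|\alpha|}\hat p(\alpha)^2$. The
right side is at least $2^{-m}\sum_\alpha u_\alpha^2$, where
\[
u_\alpha=\sum_{\gamma\subseteq\alpha}2^{-|\alpha\setminus\gamma|}\,
\hat Q(\alpha\setminus\gamma)\,(g\theta)^{|\gamma|}\hat p(\gamma).
\]
The matrix that takes $((g\theta)^{|\gamma|}\hat p(\gamma))_\gamma$ to
$(u_\alpha)_\alpha$ is triangular, with unit diagonal and entries in
$[-1,1]$. Its inverse therefore has norm at most some $K_m$ that
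depends only on $m$. Since $\hat p(\emptyset)=0$ and $g\ge1$,
\[
\sum_\alpha u_\alpha^2\ge g^2K_m^{-2}\sum_\alpha\theta^{2|\alpha|}\hat p(\alpha)^2 .
\]
So $g_m=2^mK_m$ suffices.
\end{IEEEproof}

\begin{remark}
The equality $\bar R_1=0$ implies the very strong interference condition
$I(X_1;Z)\ge I(X_1;Y|X_2)$ of \cite{TLSP08} for all product inputs. The
separation does not depend on the exact form of \eqref{eq:binary}. For
$g>1$ and small $\theta$, the inequality in the proof of ii) is strict,
uniformly in $P$ and $Q$. It persists for all nearby binary channels,
with the receiver's side conditioned on $X_2$. The positive block rate
in i) persists by continuity. Hence $R_{\rm T}=0<C_s$ on a nonempty
open set of binary channels.
\end{remark}

\section{Numerical Examples}\label{sec:numerical}

First take \eqref{eq:binary} with $\theta=0.01$ and $g=1.01$.
Theorem~\ref{thm:binary} gives $R_{\rm T}=0$ and $C_s\ge0.87\,C_0$.

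The gain is not confined to small $\theta$. Take $\theta=1/\sqrt5$ and
$g=\sqrt5/2$. The receiver has a binary symmetric channel of capacity
about $0.150$ bit. The eavesdropper sees one of the two inputs, chosen
at random, and is not told which. Again $R_{\rm T}=0$. Let each sender
repeat a fair bit $16$ times. The eavesdropper learns at most the sum
of the two bits, which leaks half a bit. Since
$h(u)\le2\sqrt{u(1-u)}\,\ln2$, the receiver's equivocation is at most
$(1-\theta^2)^8<0.168$ bit. By \eqref{eq:one}, $C_s>0.020$ bit per
channel use.

The last example has $c^*$ strictly between its two bounds. Keep the
receiver of \eqref{eq:binary}. Give the eavesdropper a fair coin and a
sign, whose mean is $\theta x_1+x_2/2$ on heads and $\theta x_1$ on
tails. Conditions (H1) and (H2) hold. For a direction $p$ with
$\sum_{x_1}x_1p(x_1)=u$, we have $J_Y=u^2$, $J_Z(p,Q;0)\ge u^2$ and
$J_Z^\perp=u^2/2$. Thus $c_{\rm T}=0$, $c^*=1/4$ and $c_0=1/2$. By
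Theorem~\ref{thm:weak}, $C_s/C_0\to1/2$ while $R_{\rm T}/C_0\to0$.

\section{Conclusions}\label{sec:conclusions}

An interferer that holds a random input distribution over many channel
uses can provide secrecy where the rate of \cite{TLSP08} is zero. When
the mimicking distance is positive, independent senders achieve an
explicit fraction of the cooperative secrecy capacity. For the
weak-transmitter channels \eqref{eq:weak} under (H1) and (H2),
imitation is optimal to leading order. We have not determined the
secrecy capacity of the general WT-HI. A general positivity criterion
for $\eta=0$, and the leading term without (H1) or (H2), also remain
open.

\end{document}
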